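# FACETS OF LOW RANK FOR THE BIPARTITE BOOLEAN QUADRIC POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *rank* of an inequality for the bipartite Boolean quadric polytope $\mathrm{BQP}^{m,n}$ is the rank of the matrix of coefficients of its product variables. The inequality has *full support* if this matrix has no zero row or column. We ask how large a facet with full support and given rank can be. Rank one allows only trivial facets, and rank two requires $m+n-4\le (n-m)^2$. In contrast, for every $N\ge1$, $\mathrm{BQP}^{4N,4N+2}$ has a facet of rank four in which every product variable has coefficient $\pm1$.

In general, rank $r$ requires $n\le 1+\sum_{k=2}^r\binom mk$. For every $r\ge12$ and infinitely many $m$, we construct facets with full support, rank at most $r$ and $n\ge (m/2r)^{r-9}$. We do not decide whether the size is bounded in ranks two and three.

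*Key words and phrases.* Boolean quadric polytope, facets, low rank, Hadamard matrix, Bell inequalities.

## 1. Introduction

The *Bipartite Boolean Quadric Polytope* is
$$\mathrm{BQP}^{m,n}=\mathrm{conv}\{(x,y,z): x\in\{0,1\}^m,\ y\in\{0,1\}^n,\ z_{i,j}=x_iy_j\}.$$
It arises from maximizing a bilinear function of two binary vectors, and its facets are also known as tight Bell inequalities. Its linear relaxation $\mathrm{BQP}^{m,n}_{LP}$ is given by the *trivial inequalities*
$$z_{i,j}\ge0,\qquad z_{i,j}\le x_i,\qquad z_{i,j}\le y_j,\qquad x_i+y_j-z_{i,j}\le1 .$$

For a linear inequality, let $Q$ be the $m\times n$ matrix of coefficients of $z$. The *rank* of the inequality is the rank of $Q$. The inequality has *full support* if $Q$ has no zero row or column. Every facet arises from one with full support by adding zero coefficients.

Padberg [6] found the clique and cut facets of the Boolean quadric polytope of a complete graph. Sripratak, Punnen and Stephen [8] transferred them to $\mathrm{BQP}^{m,n}$ by rounding away the terms on missing edges. They found that the resulting inequalities are already valid for $\mathrm{BQP}^{m,n}_{LP}$. All these rounded inequalities have rank at most one.

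The facets listed in [8] behave differently. The trivial and four-cycle inequalities involve at most four vertices. The $I_{mm22}$ inequalities of Collins and Gisin [5], shown to be facets by Avis and Ito [2], have rank at least $m-1$. Moreover, optimization over $\mathrm{BQP}^{m,n}$ is polynomial for fixed rank [7]. This suggests the question studied here: *does the rank of a facet limit the size of its support?*

We show that it does not, already in rank four. The facets that prove this are bipartite counterparts of the clique inequalities. They come from adding four switched clique inequalities so that most terms on missing edges cancel. For their dimensions, no facet with full support has rank below three. We also show that rank does limit one side of the support in terms of the other. For fixed $r\geq 12$ and facets of rank at most $r$, the dependence is polynomial with exponent between $r-9$ and $r$.

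Zambrini Cruzeiro and Gisin [10] recently proved that a facet with full support has $n\le2^m-m$, and that this bound is attained. Our upper bound refines theirs by taking the rank into account. Yang and Qian [9, Theorem 2.3] characterized finite families of facets by the boundedness of a product of two parameters. One is essentially the rank, and the other counts the values taken by the slack. Our rank-four family shows that the second parameter cannot be omitted. Cancelling missing edges by adding valid inequalities is also the idea behind triangular elimination [1], which introduces a new vertex for each such edge. We know of no earlier family of facets of $\mathrm{BQP}^{m,n}$ with bounded rank and unbounded support.

Section 2 gives the restrictions imposed by rank, and Section 3 gives the two constructions. We do not assume $m\le n$.

## 2. Basic Properties of Inequalities of Given Rank

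Put $\sigma_i=2x_i-1$ and $\tau_j=2y_j-1$, so that $\sigma_i\tau_j=4z_{i,j}-2x_i-2y_j+1$. After rescaling $Q$, an inequality takes the form $F\le0$, where
$$F(\sigma,\tau)=\sigma^TQ\tau+c\sigma+d\tau+c_0=\ell_0(\sigma)+\sum_{j=1}^n\tau_j\ell_j(\sigma) \tag{2.1}$$
and the $\ell_j$ are affine. We call functions of this form *bilinear*.

A *root* of a valid inequality is a pair of sign vectors $(\sigma,\tau)$ with $F(\sigma,\tau)=0$. The polytope is full-dimensional. Hence a valid inequality with $F\ne0$ defines a facet if and only if every bilinear function vanishing on its roots is a multiple of $F$. Equivalently, the vectors $(1,\sigma)\otimes(1,\tau)$ of the roots span a space of dimension $mn+m+n$.

Roots maximize $F$. Thus, if $\sigma$ occurs in some root, then
$$(\sigma,\tau)\text{ is a root}\iff \tau_j\ell_j(\sigma)=|\ell_j(\sigma)|\ \text{ for }j=1,\dots,n. \tag{2.2}$$
The same holds with the two sides exchanged.

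### 2.1. Rank One

The next proposition uses the classical argument for quadratic functions with nonnegative cross terms; see [4].

**Proposition 2.1.** *Every valid inequality for $\mathrm{BQP}^{m,n}$ of rank at most one is valid for $\mathrm{BQP}^{m,n}_{LP}$.*

*Proof.* Changing the sign of a variable $\sigma_i$ or $\tau_j$ preserves both polytopes, so we may assume $Q\ge0$. Let $(x,y,z)\in\mathrm{BQP}^{m,n}_{LP}$. Choose $\theta$ uniformly in $(0,1)$. Round each entry of $x$ and $y$ to $1$ if it exceeds $\theta$, and to $0$ otherwise. The average of the resulting vertices is $(x,y,z')$ with $z'_{i,j}=\min(x_i,y_j)$. This point satisfies the inequality. Since $z\le z'$ and $Q\geq 0$, so does $(x,y,z)$. □

The clique and cut inequalities belong to the Boros–Hammer family [3], whose cross terms have coefficients proportional to $s_is_j$ for a vector $s$. Thus rounding any member of this family gives an inequality valid for $\mathrm{BQP}^{m,n}_{LP}$. No valid adjustment of the linear terms or of the constant can change this.

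### 2.2. An Upper Bound for Arbitrary Rank

In the rest of this section, $F\le0$ defines a facet with full support and rank $r$. Write $Q=AB$, where $A$ is $m\times r$ and $B$ is $r\times n$. Put $u(\sigma)=\sigma^TA$.

Row $A_i$ gives a *row hyperplane* $\{v:A_iv+c_i=0\}$ in $\mathbb R^r$. Column $B_j$ gives a *column hyperplane* $\{u:uB_j+d_j=0\}$. We call $\sigma$ *regular* if it is the sign vector of an open region of the row arrangement. We define regular $\tau$ using the column arrangement. A root is regular if both of its parts are.

**Lemma 2.2.** *The hyperplanes in each arrangement are distinct. Suppose that $\sigma$ occurs in a root and that $u(\sigma)$ lies on exactly $\delta$ column hyperplanes. Then the regular $\tau$ completing $\sigma$ to a root correspond to the regions whose closures contain $u(\sigma)$, and their affine hull has dimension $\delta$. The same holds with the sides exchanged. The vectors of the regular roots span the same space as those of all roots.*

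*Proof.* Suppose that $\ell_{j'}=\lambda\ell_j$ for some $j\ne j'$. By (2.2), the function $(\tau_j-\mathrm{sign}(\lambda)\tau_{j'})\ell_j(\sigma)$ vanishes on the roots. It takes both signs, so it is not a multiple of $F$. This contradiction shows that the column hyperplanes are distinct.

By (2.2), the completions of $\sigma$ form a $\delta$-dimensional subcube, and the regular ones correspond to the stated regions. For each of the $\delta$ hyperplanes, two of these regions are separated by that hyperplane alone. Hence the regular completions affinely span the subcube. Applying this first to $\tau$ and then to $\sigma$ proves the last assertion. □

**Theorem 2.3.** *If $\mathrm{BQP}^{m,n}$ has a facet with full support and rank $r$, then*
$$n\le 1+\sum_{k=2}^r\binom mk .$$

*Proof.* The $m+n+1$ bilinear functions $1$, $\sigma_i$ and $\tau_j\ell_j(\sigma)$ are linearly independent. Only multiples of $F$ vanish on all regular roots. Hence their restrictions to the regular roots span a space of dimension at least $m+n$.

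By (2.2), these restrictions depend on $\sigma$ alone. An arrangement of $m$ hyperplanes in $\mathbb R^r$ has at most $\sum_{k=0}^r\binom mk$ regions. Therefore $m+n\le\sum_{k=0}^r\binom mk$. □

Counting over all $\sigma$ that occur in roots, rather than over the regular ones, gives the bound in [9, Lemma 2.1].

### 2.3. Rank Two

When both arrangements are planar, the two sides can be counted together.

**Theorem 2.4.** *If $\mathrm{BQP}^{m,n}$ has a facet with full support and rank two, then $m+n-4\le(n-m)^2$.*

*Proof.* Let $R$ be the set of regular roots, and let $\rho_m=1+m+\binom m2$. Consider the following subspaces of $\mathbb R^R$:
$$V=\Big\{\alpha:\sum_\tau\alpha(\sigma,\tau)(1,\tau)=0\ \ \forall\sigma\Big\},\qquad V'=\Big\{\alpha:\sum_\sigma\alpha(\sigma,\tau)(1,\sigma)=0\ \ \forall\tau\Big\}.$$
Both consist of linear dependencies among the vectors $(1,\sigma)\otimes(1,\tau)$.

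Suppose that $\sigma$ occurs in $R$ and that $u(\sigma)$ lies on $\delta$ column lines. By Lemma 2.2, $\sigma$ occurs in $e=\max(1,2\delta)$ regular roots. It contributes $e-\delta-1\ge e/2-1$ to $\dim V$. There are at most $\rho_m$ regular $\sigma$, so $\dim V\ge|R|/2-\rho_m$. Similarly, $\dim V'\ge|R|/2-\rho_n$.

We claim that $V\cap V'=\{0\}$. First, $u$ is injective on regular vectors. Indeed, if $v,v'$ lie in the regions of $\sigma\neq\sigma'$, then
$$(u(\sigma)-u(\sigma'))(v-v')=\sum_i(\sigma_i-\sigma_i')A_i(v-v')>0 .$$
Choose a linear functional $g$ that is injective on these points $u(\sigma)$ and is nonconstant on every column line.

Suppose that $0\ne\alpha\in V\cap V'$. Let $\sigma^*$ maximize $g(u(\sigma))$ over the support of $\alpha$, and let $\delta$ column lines pass through $u(\sigma^*)$. If $\alpha(\sigma^*,\tau)\ne0$, then $\alpha\in V'$ gives another $\sigma'$ with $\alpha(\sigma',\tau)\ne0$. So the closed region of $\tau$ contains both $u(\sigma^*)$ and a point where $g$ is smaller.

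Exactly $\delta+1$ regions at $u(\sigma^*)$ have this property. In angular order, each is obtained from the previous one by crossing a new line. Their sign vectors are therefore affinely independent. Since $\alpha\in V$, we get $\alpha(\sigma^*,\cdot)=0$. This contradiction proves the claim.

It follows that
$$mn+m+n\le|R|-\dim V-\dim V'\le\rho_m+\rho_n,$$
which is the stated inequality. □

In particular, $m=n$ forces $m=n=2$, where the nontrivial facets are the four-cycle inequalities [8, Proposition 3.10].

## 3. Families of Facets of Bounded Rank

In both constructions, the variables $\sigma_i$ are partitioned into ordered sets, called *chains*, and the rows of $Q$ are equal within each chain. Thus the rank is at most the number of chains.

The *count* of a chain is its number of entries equal to $+1$. A vector $\sigma$ is *sorted* if these entries come first in every chain. We identify sorted vectors with their counts, which form a rectangular *grid*. A function on the grid is *separable* if it is a sum of functions of single counts. Restriction to sorted vectors is a bijection from affine functions of $\sigma$ to separable functions.

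The following is a version of the criterion of Zambrini Cruzeiro and Gisin [10, Proposition 4], in which only part of the grid needs to occur in roots.

**Lemma 3.1.** *Let $F\le0$ be valid, with $F$ as in (2.1). Let $\Omega$ be a set of grid points, each occurring in a root. Suppose that no $\ell_j$ with $j\ge1$ vanishes identically on $\Omega$, and that:*

(i) *for each $j\geq 1$, every separable function vanishing on $\Omega\cap\{\ell_j=0\}$ is a multiple of $\ell_j$;*

(ii) *if $\sum_{j\geq 1}\mu_j|\ell_j|$ agrees on $\Omega$ with a separable function, then all $\mu_j$ are equal.*

*Then $F\le0$ defines a facet.*

*Proof.* Let $F'=\ell'_0+\sum_j\tau_j\ell'_j$ vanish on the roots. At a point of $\Omega$ where $\ell_j=0$, both values of $\tau_j$ give roots, so $\ell'_j=0$ there. By (i), $\ell'_j=\mu_j\ell_j$.

Now (2.2) gives $\ell'_0+\sum_j\mu_j|\ell_j|=0$ on $\Omega$. By (ii), all $\mu_j$ equal some $\mu$. Then $\ell'_0-\mu\ell_0$ vanishes on $\Omega$. By (i) it is a multiple of $\ell_1$, and hence it is zero. Thus $F'=\mu F$. □

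### 3.1. Hadamard Inequalities

Let $K_M=\{-M+1,-M+3,\dots,M-1\}$, a set of $M$ integers. For a chain $(\sigma_k)_{k\in K_M}$, expansion gives
$$M^2+2\sum_kk\sigma_k-\Big(\sum_k\sigma_k\Big)^2=2\sum_{k<l}(1-\sigma_k)(1+\sigma_l)\ge0, \tag{3.1}$$
with equality exactly when the chain is sorted.

Fix $N\ge1$. Take four chains $(\sigma_{a,k})_{k\in K_N}$, with sums $\xi_a$, for $a=1,\dots,4$. On the other side, take four chains $(\tau_{b,t})_{t\in K_{M_b}}$, with sums $\zeta_b$, where $M_1=M_2=N+1$ and $M_3=M_4=N$. Let
$$H=\begin{pmatrix}1&1&1&1\\1&-1&1&-1\\1&1&-1&-1\\1&-1&-1&1\end{pmatrix}.$$
The *Hadamard inequality* for $\mathrm{BQP}^{4N,4N+2}$ is
$$\xi^TH\zeta-2\sum_{a,k}k\,\sigma_{a,k}-2\sum_{b,t}t\,\tau_{b,t}\le8N^2+4N. \tag{3.2}$$
Its matrix $Q$ is obtained from $H$ by repeating rows and columns. So $Q$ has rank four and all its entries are $\pm1$.

We use $\xi\in\{-N,-N+2,\dots,N\}^4$ as coordinates on the grid. Put $s=H\xi/2$ and
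$$\Omega=\{\xi:|s_b|\le N+1\text{ for }b=1,\dots,4\}.$$

**Lemma 3.2.** *The inequality (3.2) is valid, and every point of $\Omega$ occurs in a root.*

*Proof.* The entries of $s$ are integers of equal parity, and $\zeta_b\equiv M_b \pmod 2$. Hence $s-\zeta$ has exactly two odd entries. Since $H=H^T$ and $H^2=4I$,
$$\xi^TH\zeta=\|\xi\|^2+\|\zeta\|^2-\|s-\zeta\|^2\le\|\xi\|^2+\|\zeta\|^2-2 .$$
Applying (3.1) to all eight chains gives (3.2).

If $\xi\in\Omega$, then $|s_b|\le M_b+1$. So we can choose a sorted $\tau$ with $|s_b-\zeta_b|\le1$ for all $b$. Then equality holds throughout. □

We remark that the inequality $\|s-\zeta\|^2\ge2$ is half the sum of
$$(\xi_1+\xi_2-\zeta_1-\zeta_3)^2\ge1,\qquad(\xi_3+\xi_4-\zeta_1+\zeta_3)^2\ge1,$$
$$(\xi_1-\xi_2-\zeta_2-\zeta_4)^2\ge1,\qquad(\xi_3-\xi_4-\zeta_2+\zeta_4)^2\ge1 .$$
Each of these is a clique inequality on $4N+1$ vertices, up to sign changes of variables. Products of different chains on the same side cancel in the sum. In (3.1), a product of two binary variables within a chain is bounded by one of its factors, where the rounding of [8] would use the constant one.

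**Theorem 3.3.** *For every $N\ge1$, the inequality (3.2) defines a facet of $\mathrm{BQP}^{4N,4N+2}$.*

*Proof.* We apply Lemma 3.1. The coefficient of $\tau_{b,t}$ is $\ell_{b,t}=2(s_b-t)$, where $|t|\le N$.

**Condition (i).** The rows of $H$ are closed under entrywise multiplication. Hence the substitution $\xi_a\mapsto H_{b,a}\xi_a$ permutes $s_1,\dots,s_4$ and exchanges $s_b$ with $s_1$. It preserves $\Omega$ and separability. So it suffices to treat $s_1-t$ for an arbitrary integer $t$ with $|t|\le N$.

Let $f=\sum_af_a(\xi_a)$ vanish on $\Omega\cap\{s_1=t\}$. Put $D_a(k)=f_a(k+1)-f_a(k-1)$ for $k\in K_N$. Fix $l\in K_N$ with $|l-t|\le1$.

Take any $a\ne a'$ and any $k\in K_N$. The integer $2t-k-l$ is even and has absolute value at most $2N$. Write it as $\beta+\beta'$, with $\beta,\beta'\in\{-N,-N+2,\dots,N\}$ and $|\beta-\beta'|\le2$. Consider the two grid points with
$$(\xi_a,\xi_{a'})=(k+1,l-1)\qquad\text{and}\qquad(\xi_a,\xi_{a'})=(k-1,l+1),$$
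and with remaining coordinates $\beta,\beta'$.

At both points $s_1=t$. One of the other entries of $s$ has absolute value $|k+l-t|\le N$. The remaining two have absolute value at most
$$\tfrac12\big(|k-l|+2+|\beta-\beta'|\big)\le N+1 .$$
So both points lie in $\Omega$, and $D_a(k)=D_{a'}(l)$. As $a$, $a'$ and $k$ were arbitrary, all the numbers $D_a(k)$ are equal. Thus $f$ is a multiple of $s_1-t$.

This argument also shows that $s_b$ takes every integer value in $[-N,N]$ on $\Omega$. Hence no $\ell_{b,t}$ vanishes identically there.

**Condition (ii).** Put $\psi_b(h)=\sum_t\mu_{b,t}|h-t|$, and suppose that $\sum_b\psi_b(s_b)$ agrees on $\Omega$ with a separable function. For an integer $h$,
$$\psi_b(h+1)-2\psi_b(h)+\psi_b(h-1)=\begin{cases}2\mu_{b,h}&\text{if }h\in K_{M_b},\\0&\text{otherwise.}\end{cases} \tag{3.3}$$

Take $b\in\{1,2\}$ with $t\in K_{N+1}$, and $b'\in\{3,4\}$ with $t'\in K_N$. It suffices to show that $\mu_{b,t}=\mu_{b',t'}$.

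Define $w\in\mathbb Z^4$ by $w_b=t$ and $w_{b'}=t'$. For each of the other two indices $i$, choose $w_i\in\{0,1\}$ with $w_i\equiv M_i\pmod2$, so that $w_i\notin K_{M_i}$. One of these two entries is $0$ and the other is $1$. Also $t$ and $t'$ have different parities, so $w$ has exactly two odd entries. Hence $p=Hw/2$ is integral, and
$$|p_a|\le\tfrac12\big(N+(N-1)+1\big)=N\qquad\text{for all }a.$$

A pair of columns $a,a'$ of $H$ splits the rows into two pairs according to the sign $\varepsilon_i=H_{i,a}H_{i,a'}$. Complementary pairs of columns give the same splitting, and all three splittings occur. Moreover, $p_a+p_{a'}$ has the parity of the sum of the two $w_i$ with $\varepsilon_i=1$. It is therefore even exactly when this splitting separates the odd entries of $w$ from the even ones.

Consequently, $p$ has exactly two entries congruent to $N+1$ modulo $2$, say $p_a$ and $p_{a'}$. For this pair, $\varepsilon_b=-\varepsilon_{b'}$.

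Change each of $p_a$ and $p_{a'}$ by $\pm1$. This gives four grid points, at which
$$s_i=w_i+\tfrac12(\pm H_{i,a}\pm H_{i,a'}).$$
Since $|w_i|\le N$, all four lie in $\Omega$. The mixed difference of a separable function on these points is zero. Therefore
$$0=\sum_i\varepsilon_i\big(\psi_i(w_i+1)-2\psi_i(w_i)+\psi_i(w_i-1)\big)=2\varepsilon_b(\mu_{b,t}-\mu_{b',t'}),$$
by (3.3). This proves (ii). □

By [8, Corollary 2.10], adding zero coefficients to (3.2) gives a facet of $\mathrm{BQP}^{m,n}$ whenever $m\ge4N$ and $n\ge4N+2$. Section 2 shows that the rank is within one of the best possible.

**Corollary 3.4.** *For every $N\ge1$, the least rank of a facet of $\mathrm{BQP}^{4N,4N+2}$ with full support is three or four.*

*Proof.* Theorem 2.3 excludes rank one. Theorem 2.4 excludes rank two, since $8N-2>4$. Theorem 3.3 gives rank four. □

### 3.2. Facets with Many Columns

We now show that the exponent in Theorem 2.3 is correct up to an additive constant. Fix integers $r\ge12$ and $q\ge8$. Put $\kappa=r-10$ and $N=2q$. We use the same letter for a chain and its count. Take the following $r-1$ *long* chains $C$, each of length $N$, with weights $w_C$:

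- $X_k$, of weight $q^k$, for $k=0,\dots,\kappa-1$;
- $U_1$ and $U_2$, of weight $1$;
- $W_0$ and $W_1$, where $W_i$ has weight $\sum q^k$, summed over $0\le k<\kappa$ with $k\equiv i\pmod 2$;
- $P_1,\dots,P_5$, of weight $q^\kappa$.

Add one chain of length one, with count $e\in\{0,1\}$. There are $r$ chains and $m=2(r-1)q+1$ variables.

The *main form* is
$$Z=\sum_Cw_CC=q^\kappa\sum_{i=1}^5P_i+\Lambda,\qquad \Lambda=U_1+U_2+\sum_{k=0}^{\kappa-1}q^k(X_k+W_{k\bmod2}).$$
For each unordered pair $\{C,C'\}$ of long chains, fix two of the chains $P_i$ outside the pair, say $P$ and $P'$. The four *auxiliary forms* of the pair are
$$C+(N-C')+P^{\pm}+P'^{\pm},\qquad\text{where }P^+=P\text{ and }P^-=N-P.$$

Each form $Y$ has minimum $0$ and an even maximum $L_Y$, and takes every integer value in between. For $Z$, this holds because each weight, in increasing order, is at most $q$ times the previous one. For the same reason, $Z$ takes every integer value in $[0,L_Z-3]$ when $X_0,U_1,U_2$ are restricted to be at most $N-1$.

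**Lemma 3.5.** *Let $Y$ be one of these forms, and let $t$ be an integer in $[L_Y/4,\,3L_Y/4]$. Every separable function of the long chains that vanishes on $\{Y=t\}$ is a multiple of $Y-t$.*

*Proof.* Let $f=\sum_Cf_C(C)$ be such a function, and put $D_C(i)=f_C(i)-f_C(i-1)$ for $1\le i\le N$.

**Case 1: $Y$ is auxiliary.** After reflecting some coordinates, $Y$ is the sum of four counts, and $N\le t\le3N$. Put $l=\max(1,t-2N)$. For every $i\in\{1,\dots,N\}$, we have $0\le t-(i+l-1)\le2N$.

Thus any two of the four counts can take the values $(i,l-1)$ and $(i-1,l)$ on $\{Y=t\}$, with all other counts fixed. So all increments of these four chains are equal. The other chains do not affect $Y$, so their increments vanish.

**Case 2: $Y=Z$.** Since $q\ge8$ and $\kappa\ge2$,
$$\max\Lambda\le N\Big(2+\frac{2(q^\kappa-1)}7\Big)\le \frac{Nq^\kappa}3 .$$
As $L_Z=5Nq^\kappa+\max\Lambda$, we always have $Nq^\kappa\le t-\Lambda\le4Nq^\kappa$. Hence any choice of counts with $\Lambda\equiv t\pmod{q^\kappa}$ can be completed to a solution of $Z=t$, even with one $P_i$ prescribed arbitrarily.

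This congruence is solvable whenever the sums $X_k+W_{k\bmod2}$ can range independently over $q$ consecutive integers. We use two ways of arranging this.

(a) *Prescribe $U_1,U_2$ and two consecutive counts $X_k,X_{k+1}$.* Let $W_0,W_1$ range over $\{0,\dots,q-1\}$. For each $l\ne k,k+1$, put $X_l=q-1-W_{l\bmod2}+\eta_l$, with $\eta_l$ ranging over $\{0,\dots,q-1\}$. These values lie in $[0,N]$.

(b) *Prescribe $U_1,U_2,W_0,W_1$.* Let all $X_k$ range over $\{0,\dots,q-1\}$.

By (a), we can move one unit between $X_0$ and $U_1$, or between $X_0$ and $U_2$, at arbitrary values of the two counts. So all increments of these three chains equal one number $\gamma$.

Again by (a), we can replace $(X_k,X_{k+1})=(0,i)$ by $(q,i-1)$ within $\{Z=t\}$. Induction gives $D_{X_k}(i)=\gamma q^k$ for all $k$ and $i$. The same move on $(X_{\kappa-1},P_j)$ gives $D_{P_j}(i)=\gamma q^\kappa$.

Finally, by (b), we can lower $W_j$ from $i$ to $i-1$ while raising by one every $X_k$ with $k\equiv j\pmod2$. This gives $D_{W_j}(i)=\gamma w_{W_j}$. Hence $f=\gamma(Z-t)$. □

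Lemma 3.5 covers only the middle half of the values of each form. The last chain lets us pair every value with one in that half. For $0\le t<L_Y$, let $t^*=(t+L_Y/2)\bmod L_Y$ and define
$$\ell_{Y,t}=Y-t-(t^*-t)e .$$

**Lemma 3.6.** *Every separable function vanishing on $\{\ell_{Y,t}=0\}$ is a multiple of $\ell_{Y,t}$. Moreover, $\sum_{Y,t}\lambda_{Y,t}|\ell_{Y,t}|$ is separable for some choice of positive numbers $\lambda_{Y,t}$.*

*Proof.* One of $t,t^*$ lies in $[L_Y/4,3L_Y/4]$. For the corresponding value of $e$, Lemma 3.5 shows that the function agrees with a multiple of $\ell_{Y,t}$. Their difference is separable, so it depends on $e$ only. It also vanishes for the other value of $e$, since $\ell_{Y,t}$ has a zero there. This proves the first assertion.

The map $t\mapsto t^*$ is a permutation. So for both values of $e$,
$$\sum_{t=0}^{L_Y-1}|\ell_{Y,t}|=Y^2-(L_Y-1)Y+\binom{L_Y}2 .$$
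Put $\lambda_{Z,t}=1$. For the auxiliary forms of $\{C,C'\}$, put $\lambda_{Y,t}=w_Cw_{C'}/4$. The squares of these four forms add up to $-8CC'$ plus a separable function. With the chosen weights, they cancel the term $2w_Cw_{C'}CC'$ of $Z^2$. □

To obtain a facet, we pass to a minimal positive dependency, as in [9, Section 3]. The main point is that this step can be made without losing any column of the main form.

**Theorem 3.7.** *Let $r\ge12$, $q\ge8$ and $m=2(r-1)q+1$. For some*
$$n\ge10q^{\,r-9}\ge(m/2r)^{r-9},$$
*$\mathrm{BQP}^{m,n}$ has a facet with full support and rank at most $r$.*

*Proof.* The vectors $\lambda\ge0$ for which $G=\sum\lambda_{Y,t}|\ell_{Y,t}|$ is separable form a pointed polyhedral cone. By Lemma 3.6, some extreme ray $\lambda$ of this cone has $\lambda_{Z,t}>0$ for some $t$. Fix this ray and let $J$ be its support.

Let $\widehat G$ be the affine function of $\sigma$ that agrees with $G$ on sorted vectors. Since $G$ is convex in each count, the coefficients of $\widehat G$ are nondecreasing along each chain. So $\widehat G(\sigma)$ is at least the value of $G$ at the counts of $\sigma$. Therefore
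$$\sum_{j\in J}\tau_j\,\lambda_j\ell_j(\sigma)\le\widehat G(\sigma) \tag{3.4}$$
is valid, and every grid point occurs in a root.

We apply Lemma 3.1 with $\Omega$ equal to the whole grid. Condition (i) holds by Lemma 3.6. If $\sum_{j\in J}\mu_j\lambda_j|\ell_j|$ is separable, then both vectors $(\lambda_j(1\pm\epsilon\mu_j))_j$ lie in the cone for small $\epsilon>0$. Extremality forces all $\mu_j$ to be equal, which is condition (ii). Thus (3.4) defines a facet.

The rank is at most $r$, since there are $r$ chains. Every $\ell_j$ is nonconstant, and $\ell_{Z,t}$ involves every chain, so the support is full.

It remains to bound $n=|J|$ from below. Put $L=L_Z$ and $\psi(h)=\sum_t\lambda_{Z,t}|h-t|$. At $e=0$, take the mixed third difference of $G$ in $X_0$, $U_1$ and $U_2$. It vanishes because $G$ is separable. Each auxiliary form involves at most two of these chains and contributes nothing. Hence, for every integer $h\in[0,L-3]$,
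$$0=\psi(h+3)-3\psi(h+2)+3\psi(h+1)-\psi(h)=2(\lambda_{Z,h+2}-\lambda_{Z,h+1}).$$
So $\lambda_{Z,t}$ is constant over $t\ne0$. The same argument at $e=1$ shows that it is constant over $t\ne L/2$. Thus all $L$ of these numbers are equal, and they are positive. Therefore
$$n\ge L\ge5Nq^\kappa=10q^{\,r-9}.$$
Finally, $q\ge m/2r$. □

## 4. Conclusion

We studied how the rank of a facet of $\mathrm{BQP}^{m,n}$ restricts its size. For facets with full support, the results are as follows.

- **Rank one:** only the trivial facets occur. Every valid inequality of this rank is implied by the linear relaxation.
- **Rank two:** $m+n-4\le(n-m)^2$. The only such facets with $m=n$ are the four-cycle inequalities.
- **Rank four:** the Hadamard inequalities (3.2) define facets with $(m,n)=(4N,4N+2)$ for every $N\ge1$.
- **Rank at most $r$:** $n\le1+\sum_{k=2}^r\binom mk$. For $r\ge12$, facets with $n\ge(m/2r)^{r-9}$ exist for infinitely many $m$.

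Thus the failure of the rounded clique and cut inequalities is specific to rank one: four clique inequalities together give facets of unbounded size. We have not determined whether rank three admits facets of unbounded size, or whether rank two admits any facet with full support and $m\ne n$.
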